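\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Optimal Weightings for Local Polynomial Regression
under a Bound on the $p$th Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an arbitrary finite design on the line with known error variances,
we find the form of the non-negative weighting that minimizes the
worst-case mean square error of a local polynomial regression of degree
$p-1\ge1$ when $|f^{(p)}|\le L$. On its support, the weighting is the
inverse variance times a linear function, a quadratic function, or the
quotient of a perfect spline with one knot by a polynomial. This holds at
every estimation point for $f$, and at all but finitely many points for its
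derivatives. For estimating $f$ itself, we prove an exact minimax identity
for the non-convex class of kernels with a bounded number of sign changes on
each side of the estimation point. The best kernel in each class is unique.
Its risk tends to the minimax linear risk geometrically as both bounds grow,
uniformly over designs. For estimating $f$ from a uniform design in the
continuum limit, with $p$ even, the Epanechnikov weighting is the best
symmetric weighting but is not the best weighting. For $p=2$, we give the
best weighting in closed form at every distance from the boundary.
\end{abstract}

\section{Optimal Weightings}

Let $y_i=f(x_i)+\varepsilon_i$ be measured at points $x_1<\dots<x_N$.
The errors are uncorrelated, with mean zero and known variances
$\sigma_i^2>0$. We fix $p\ge2$, $0\le q<p$ and a point $t$, and we assume
that at least $p$ of the $x_i$ differ from $t$. The derivative $f^{(q)}(t)$
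is estimated by $\sum_iK_iy_i$. The kernel $K$ has {\em type} $(q,p)$ if
this estimate is unbiased for all polynomials of degree less than $p$.

Local polynomial regression (LPR) fits such a polynomial by least squares
with weights $w_i\ge0$, at least $p$ of them positive. Its kernel is the only
kernel of type $(q,p)$ of the form $w_iQ(x_i)$ with $\deg Q<p$.
Sidorenko and Riedel (1993a) proved that the kernels arising in this way are
characterized by having at most $p-1$ sign changes. A cubic case goes back to
Henderson (1916); see Loader (1999). The characterization turns the choice of
weights into a problem about kernels, and we use it to find
the best weights.

Earlier answers concern regular designs and the leading term of the mean
square error (MSE). In the interior, the best symmetric weighting is the
Bartlett-Priestley, or Epanechnikov, function $1-y^2$
(Gasser, M\"uller and Mammitzsch (1985), Granovsky and M\"uller (1989),
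Fan et al.\ (1997)). At an end point, a linear weighting is best
(Sidorenko and Riedel (1993b) for $p=q+2$, Cheng, Fan and Marron (1997)).
In the boundary region, Sidorenko and Riedel (1993b) obtain linear weightings
by minimizing the leading term for a prescribed support.
The leading term cannot rank all weightings, because its bias part vanishes
whenever $t$ is a zero of the $p$th orthogonal polynomial of the weights.

We therefore use the exact worst-case MSE. Let $\F$ be the set of functions
on the line for which $f^{(p-1)}$ has Lipschitz constant at most $L$. Put
\[
 B(K)=\sup_{f\in\F}\Big(f^{(q)}(t)-\sum_iK_if(x_i)\Big),\qquad
 V(K)=\sum_i\sigma_i^2K_i^2 .
\]
The largest MSE over $\F$ is $R(K)=B(K)^2+V(K)$. It is finite exactly when
$K$ has type $(q,p)$. Minimizing $R$ over all kernels is a convex problem
(Donoho (1994), Imbens and Wager (2019)). For $p=2$, $q=0$ and a uniform
design in the continuum limit, the solution changes sign infinitely often
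(Leonov (1997), Zhao (1997), Gao (2018)), so it is not an LPR.
Armstrong and Koles\'ar (2020) compare several standard weightings under
this criterion. Minimizing $R$ over all weightings is not a convex problem.

A {\em perfect spline} is a function $g\in\F$ such that $g^{(p)}=\pm L$
and the sign changes at finitely many points, called the knots.

\head{Theorem~1.}
{\em Let $s\ge p-1$, and let $K$ minimize $R$ among the kernels of type
$(q,p)$ with at most $s$ sign changes. Suppose that $K$ has at least $p$
non-zero coefficients. Then there is a perfect spline $g$ with exactly $m$
zeros, all simple, and $m-p$ knots, where $p\le m\le s+2$, such that
\begin{equation}\label{form}
 K_i=B(K)\,g(x_i)/\sigma_i^2\quad(x_i\in I),\qquad K_i=0\quad(x_i\notin I).
\end{equation}
Here $I$ is the smallest closed interval containing $t$ and the zeros of $g$.
The number of zeros interior to $I$ equals the number of sign changes of $K$.

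A minimizer always exists. It has at least $p$ non-zero coefficients if
$q=0$, if $t\le x_1$ or $t\ge x_N$, and otherwise for all but finitely
many $t$.}

\medskip
Take $s=p-1$. Let $z_1<\dots<z_m$ be the zeros of $g$, and let $Q$ be the
monic polynomial whose zeros are those interior to $I$. By (\ref{form}),
$K$ is the kernel of the LPR with weights $W(x_i)/\sigma_i^2$, where
$W=|g/Q|$ on $I$ and $W=0$ elsewhere. Since $\deg Q\le p-1$, we obtain

\head{Corollary~1.}
{\em Whenever Theorem~1 applies with $s=p-1$, an optimal non-negative
weighting is $w_i=W(x_i)/\sigma_i^2$, where $W$ vanishes outside $I$ and
has one of three forms on $I$.
\begin{enumerate}
\item[(i)] $W$ is linear. One end of $I$ is $t$, and $W$ vanishes at the other.
\item[(ii)] $W(x)=(x-z_1)(z_p-x)$, and $I=[z_1,z_p]$.
\item[(iii)] $W(x)=|g(x)|\big/\prod_{j=2}^{p}|x-z_j|$, where $g$ has one
knot, and $I=[z_1,z_{p+1}]$.
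\end{enumerate}
If $t\le x_1$ or $t\ge x_N$, case (i) holds for every $q$.}

\medskip
Thus the linear weighting is exactly optimal for every one-sided design and
every sample size. In case (ii), $\deg Q=p-2$, so either linear factor of $W$,
restricted to $I$, gives the same estimate. This is the equivalence of linear
and quadratic weightings that Sidorenko and Riedel (1993a) found for symmetric
designs. Case (iii) is the new one. Section~3 shows that it occurs already for
the uniform design.

\section{A Minimax Identity}

From here on, $q=0$. Let $\K(a,b)$, for integers $a,b\ge0$, consist of the
kernels of type $(0,p)$ with the following property. The coefficient at $t$,
if there is one, is non-negative. Starting from a plus sign at $t$ and reading
outward, there are at most $a$ sign changes to the left and at most $b$ to the
right.

We call $(f,J)$ a {\em test pair} for $(a,b)$ if $f\in\F$, $J=[u,v]$ with
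$u<t<v$, and $f$ has at least $a+1$ zeros in $[u,t)$ and at least $b+1$
zeros in $(t,v]$. A zero at which $f'$ also vanishes may be counted twice.
We write
\[
 \|f\|_J^2=\sum_{x_i\in J}f(x_i)^2/\sigma_i^2 .
\]
By the definition of $B$, every kernel satisfies
$|f(t)|\le B(K)+\sum_i|K_if(x_i)|$. The next theorem says that, for a kernel
with few sign changes, all terms outside $J$ may be deleted. No condition is
placed on the support of $K$, or on the size of $f$ outside $J$.

\head{Theorem~2.}
{\em If $K\in\K(a,b)$ and $(f,J)$ is a test pair for $(a,b)$, then}
\begin{equation}\label{key}
 |f(t)|\le B(K)+\sum_{x_i\in J}|K_if(x_i)| .
\end{equation}

Let $N_-$ and $N_+$ be the numbers of design points strictly to the left and
to the right of $t$. We call $(a,b)$ {\em feasible} if
\[
 \min(a+1,N_-)+\min(b+1,N_+)\ge p .
\]
Otherwise $\K(a,b)$ contains at most the kernel $\delta_t$, which returns a
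measurement made at $t$.

\head{Theorem~3.}
{\em If $(a,b)$ is feasible, then
\begin{equation}\label{dual}
 \min_{K\in\K(a,b)}R(K)\;=\;\max_{(f,J)}\ \frac{f(t)^2}{1+\|f\|_J^2}\,,
\end{equation}
where the maximum is over the test pairs for $(a,b)$. The minimizer is unique.
A kernel $K\in\K(a,b)$ is the minimizer if and only if some test pair satisfies}
\begin{equation}\label{cert}
 f(t)-\sum_iK_if(x_i)=B(K),\qquad
 K_i=\begin{cases}B(K)f(x_i)/\sigma_i^2,&x_i\in J,\\ 0,&x_i\notin J.\end{cases}
\end{equation}

Denote the common value in (\ref{dual}) by $R_{a,b}$.

\head{Corollary~2.}
{\em For estimating $f(t)$, the least worst-case MSE of an LPR of degree $p-1$
with non-negative weights is the minimum of $R_{a,b}$ over the feasible pairs
with $a+b=p-1$.}

\medskip
If $f$ ranges over $\F$ and $J$ is the whole line, the right side of
(\ref{dual}) becomes the formula of Donoho (1994) for the minimax linear risk,
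$R_{\rm lin}=\min_KR(K)$. Bounding the sign changes therefore has a precise
effect: the data beyond a certain zero of the least favorable function no
longer count against it. This gives a bound that does not depend on the design.

\head{Theorem~4.}
{\em There is a number $\rho<1$, depending only on $p$, such that for every
integer $k\ge1$ and all $a,b\ge k(p-1)$,}
\[
 R_{\rm lin}\le R_{a,b}\le(1-\rho^k)^{-2}R_{\rm lin}.
\]

We do not prove analogues of Theorems 2--4 for derivatives.
The use of perfect splines and the counting of their zeros come from the
theory of optimal recovery from exact data (Micchelli, Rivlin and Winograd
(1976), Gaffney and Powell (1976)). Geometric decay that is independent of the
mesh is familiar in spline approximation (Demko (1977)).

\section{The Uniform Design}

In the continuum limit, the design is an interval $X$. A kernel is a function
$K\in L^2(X)$ with $\int(1+|x|^p)|K|<\infty$, and we admit every non-negative
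weight function whose kernel is of this kind. Sums become integrals, and
\[
 V(K)=\nu\int K^2,\qquad \|f\|_J^2=\nu^{-1}\int_{J\cap X}f^2 .
\]
Here $\nu$ is the error variance divided by the number of points per unit
length. We continue to estimate $f(t)$.

\head{Theorem~5.}
{\em Let $X$ be the line and let $p$ be even. With a suitable bandwidth, the
weighting $1-y^2$ minimizes $R$ among the non-negative weightings that are
symmetric about $t$. It does not minimize $R$ among all non-negative
weightings.}

\medskip
For local linear regression, one shape is optimal both in the interior and
throughout the boundary region. Let
\[
 g_0(y)=2-3y+y|y| .
\]
Its zeros are $-d_0$, $1$ and $2$, where $d_0=(3+\sqrt{17})/2$. Define
\[
 W_0(y)=\frac{g_0(y)}{1-y}=
 \begin{cases} y+4-\dfrac{2}{1-y},&-d_0\le y\le0,\\[2mm]
 2-y,&0\le y\le2,\end{cases}
\]
and $W_0=0$ elsewhere. For $0\le d\le d_0$, put
\[
 M=\int_{-d}^2g_0,\qquad \tau=\frac1M\int_{-d}^2y\,g_0(y)\,dy,\qquad
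 E=\int_{-d}^2g_0^2,
\]
\[
 h=\left(\frac{4\nu}{L^2\,(Mg_0(\tau)-E)}\right)^{1/5},\qquad
 t(d)=h\,(d+\tau).
\]

\head{Theorem~6.}
{\em Let $p=2$ and $X=[0,\infty)$. The function $t(d)$ increases continuously
from $0$ to $t_0=t(d_0)$. At $t=t(d)$, the weighting $W_0(x/h-d)$, $x\ge0$,
minimizes $R$ among all non-negative weightings, and the optimal kernel is
unique. For $t>t_0$, the weighting for $t_0$, translated by $t-t_0$, is optimal.

If $X$ is the line, the optimal local linear kernels are exactly this
translate and its reflection about $t$. Their risk is
\[
 \left(\frac{34\sqrt{17}}{17\sqrt{17}+71}\right)^{4/5}=0.9948\ldots
\]
times that of the weighting $1-y^2$ with its best bandwidth.}

\medskip
The gain in the interior is only half a percent, so the theorem also shows how
little any other weighting can improve on the standard one there.
At $t=0$ we recover the linear weighting. For $t>0$, the optimal weighting is
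linear only on the part of its support farthest from the boundary.

On the half-line, these kernels vary continuously with $t$. On a long finite
interval, no optimal choice does. Near each end, the negative lobe must lie on
the side away from that end, and in the middle only the two mirror images are
optimal.

\vspace{8mm}
\noindent{\Large\bf Appendix.\ Proofs}
\vspace{3mm}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Lemmas 1--3 allow any $q<p$. For a kernel $K$ of type $(q,p)$, let
$[\alpha,\beta]$ be the smallest interval containing $t$ and the support of
$K$. Let $S$ be the number of sign changes of $K$. Let $e$ be the number of
the inequalities $\alpha<t$, $t<\beta$ that hold. The Peano kernel of $K$ is
\[
 G(x)=\sum_iK_i\frac{(x_i-x)_+^{p-1}}{(p-1)!}
 -\frac{(t-x)_+^{p-1-q}}{(p-1-q)!}.
\]
It vanishes outside $[\alpha,\beta]$. By Taylor's formula,
\begin{equation}\label{peano}
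 f^{(q)}(t)-\sum_iK_if(x_i)=-\int Gf^{(p)},\qquad B(K)=L\int|G| .
\end{equation}

\head{Lemma~1.}
{\em Let $K\ne\delta_t$. Then $G\not\equiv0$, $S+e\ge p$, and $G$ has at most
$S+e-p$ sign changes. If $\beta>t$, then just to the left of $\beta$, $G$ has
the sign of the coefficient at $\beta$. If $\alpha<t$, then just to the right
of $\alpha$, $(-1)^pG$ has the sign of the coefficient at $\alpha$.}

\head{Proof.}
Let $\mu$ be a non-zero signed measure with compact support, total mass zero,
and $j$ sign changes. The function $x\mapsto\mu((x,\infty))$ is non-zero and
has compact support. By Rolle's argument, it has at most $j-1$ sign changes.
Apply this operation $q$ times to $\sum K_i\delta_{x_i}$. Subtract a unit mass
at $t$, which adds at most $e$ sign changes. Then apply the operation $p-q$
more times. The moment conditions give total mass zero at each application,
and the result is $G$.

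The sign near $\beta$ is read from the definition of $G$. For $x<t$, the
moment conditions give $G(x)=-\sum_{x_i<x}K_i(x_i-x)^{p-1}/(p-1)!$, which
gives the sign near $\alpha$.

\medskip
By a {\em cone} we mean a set of vectors in which each coordinate is required
to be non-negative, non-positive or zero, or is left free.

\head{Lemma~2.}
{\em Let $K$ minimize $B+V/(2c)$, where $c>0$, over the kernels of type $(q,p)$
in a cone. Then there is $f\in\F$ such that
$f^{(q)}(t)-\sum K_if(x_i)=B(K)$ and
\begin{align*}
 f(x_i)&=\sigma_i^2K_i/c &&\mbox{if $K_i\ne0$ or the $i$th coordinate is free},\\
 \pm f(x_i)&\le0 &&\mbox{if $K_i=0$ and the constraint is $\pm K_i\ge0$}.
\end{align*}
The same holds with $c=B(K)$ if $K$ minimizes $R$ and $B(K)>0$.}

\head{Proof.}
Let $\F_0$ consist of the functions in $\F$ whose derivatives of orders
$0,\dots,p-1$ vanish at $t$. Their vectors of values form a compact convex set.
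Hence $B_0(K)=\max_{\F_0}(-\sum K_if(x_i))$ is a finite, non-negative, convex
function. Its subgradients are the vectors $-(f(x_i))$ of the maximizers, and
it equals $B$ on the kernels of type $(q,p)$.
All constraints are linear, so the Kuhn-Tucker conditions hold at $K$.
The multipliers of the moment conditions are the coefficients of a polynomial
of degree less than $p$. Adding this polynomial to the maximizer gives $f$.
For $R$, the subdifferential is $2B(K)$ times that of $B_0+V/(2c)$
with $c=B(K)$.

\head{Lemma~3.}
{\em Let $\K$ be the set of kernels of type $(q,p)$ with at most $s$ sign
changes, or let $q=0$ and $\K=\K(a,b)$. Let $K$ minimize $B+V/(2c)$ or $R$ over
$\K$, and in the second case put $c=B(K)$. If $K$ has at least $p$ non-zero
coefficients, there is a perfect spline $g$ with the following properties.
\begin{enumerate}
\item[(a)] For every cone that contains $K$ and whose kernels lie in $\K$,
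the function $f$ of Lemma~2 equals $g$ on $[\alpha,\beta]$.
\item[(b)] $g$ has exactly $S+e$ zeros, all simple, and $S+e-p$ knots.
Of the zeros, $S$ lie in $(\alpha,\beta)$, one lies to the right of $\beta$
if $\beta>t$, and one lies to the left of $\alpha$ if $\alpha<t$.
The derivative $g'$ vanishes once between consecutive zeros and nowhere else.
\item[(c)] If $q=0$, then $g(t)>0$. The numbers of zeros of $g$ in
$(\alpha,t)$ and $(t,\beta)$ equal the numbers $a'$ and $b'$ of sign changes
of $K$, read outward from a plus sign at $t$.
\item[(d)] $K_i=c\,g(x_i)/\sigma_i^2$ for $x_i\in I$, and $K_i=0$ otherwise,
where $I$ is as in Theorem~1.
\end{enumerate}}

\head{Proof.}
We first show that $G\ne0$ almost everywhere on $[\alpha,\beta]$. Otherwise
$G$ vanishes on a subinterval that contains neither $t$ nor a design point.
The part of $K$ lying beyond this subinterval, as seen from $t$, is non-zero
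and annihilates the polynomials of degree less than $p$. Deleting that part
keeps $K$ in $\K$. It replaces $G$ by zero beyond the subinterval and leaves
$G$ unchanged elsewhere. So $B$ does not increase and $V$ decreases, which is
impossible.

(a) The vectors that have the weak signs of $K$ and vanish where $K$ vanishes
form one suitable cone. For any suitable cone, (\ref{peano}) gives
$f^{(p)}=-L\sgn G$ almost everywhere on $[\alpha,\beta]$. Two such functions
therefore differ there by a polynomial of degree less than $p$. This polynomial
vanishes on the support of $K$, so it is zero. Let $g$ be the common function,
continued to the line by its first and last polynomial pieces.

(b) By Lemma~1, $g$ has $\kappa\le S+e-p$ knots. The broken line $g^{(p-1)}$
has at most $\kappa+1$ zeros. By Rolle's theorem, $g$ has at most $\kappa+p$
distinct zeros, and $g'$ has at most $\kappa+p-1$.

On the support of $K$, $g$ has the sign of $K$. This produces $S$ zeros in
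$(\alpha,\beta)$. Suppose $\beta>t$, and let $\theta=\sgn g(\beta)$.
By Lemma~1, $g^{(p)}=-\theta L$ to the right of $\beta$. Hence
$\theta g\to-\infty$, and there is a zero to the right of $\beta$.
In the same way, there is a zero to the left of $\alpha$ if $\alpha<t$.
We have found $S+e$ zeros, so $\kappa=S+e-p$ and there are no others.
The zeros of $g'$ that lie strictly between consecutive zeros of $g$ exhaust
the bound for $g'$. In particular, the zeros of $g$ are simple.

(c) Lemma~2 gives $g(t)=B(K)+V(K)/c>0$. So $g$ has at least $a'$ zeros in
$(\alpha,t)$ and at least $b'$ in $(t,\beta)$. Since $a'+b'\ge S$, part (b)
forces equality in both.

(d) By (b), $I$ contains $[\alpha,\beta]$ and has exactly $S$ zeros in its
interior. Consider the cone in which the $i$th coordinate has the weak sign of
$g(x_i)$ if $x_i\in I$ and $g(x_i)\ne0$, and is zero otherwise. It contains $K$,
and its kernels lie in $\K$ by (b) and (c). Let $f$ be given by Lemma~2 for
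this cone.

Suppose that $x_i\in I$, $K_i=0$ and $g(x_i)\ne0$. Then $f(x_i)g(x_i)\le0$.
By (a), $x_i$ lies outside $[\alpha,\beta]$, say $x_i>\beta$. Then $\beta>t$,
and $\theta g(x_i)>0$ because $x_i$ precedes the last zero. To the right of
$\beta$,
\[
 \theta(f-g)^{(p)}=\theta f^{(p)}+L\ge0,
\]
and the lower derivatives of $f-g$ vanish at $\beta$. Hence
$\theta f(x_i)\ge\theta g(x_i)>0$, a contradiction.
The case $x_i<\alpha$ follows by reflection.

\head{Proof of Theorem~1 and Corollary~1.}
The class is closed and contains the kernels of interpolation at $p$ design
points. Since $V$ is coercive, a minimizer exists. Lemma~3 gives (\ref{form}),
with $m=S+e$. For $s=p-1$, the pair $(S,e)$ is $(p-1,1)$, $(p-2,2)$ or
$(p-1,2)$. These are the three cases of the corollary, and $e=1$ when
$t\le x_1$ or $t\ge x_N$.

Suppose now that $K$ has fewer than $p$ non-zero coefficients. Let $P$ be a
monic polynomial of degree $p-1$ that vanishes at $p-1$ design points,
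including the support of $K$. Then $P^{(q)}(t)=0$, which leaves finitely many
values of $t$. If $q\ge1$ and $t\le x_1$ or $t\ge x_N$, Lemma~1 gives
$S\ge p-1$, so this case cannot occur.

If $q=0$, then $K-\delta_t$ has at most $p$ support points and annihilates the
polynomials of degree less than $p$. Hence $K=\delta_t$. Let $K'$ be the kernel
of interpolation at $p$ design points other than $t$. On each side of $t$, its
signs alternate, beginning with plus. So $(1-\epsilon)\delta_t+\epsilon K'$ has
at most $p-1$ sign changes. Its risk is
\begin{equation}\label{mix}
 (1-\epsilon)^2R(\delta_t)+\epsilon^2R(K'),
\end{equation}
which is less than $R(\delta_t)$ for small $\epsilon>0$.

\head{Proof of Theorem~2.}
We may assume that the zeros in the test pair are distinct. Indeed, suppose
$f(z)=f'(z)=0$. Let $\chi$ be a smooth function that equals $1$ near $z$ and
has a small support avoiding $t$ and the other counted zeros. For $z'$ near $z$
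on the side of $t$, subtract $\lambda(x-z)\chi(x)$ from $f$, where
$\lambda=f(z')/(z'-z)$. The new function vanishes at $z$ and $z'$.
It lies in $\F$ after division by $1+O(|\lambda|)$, and $\lambda\to0$ as
$z'\to z$.

Inequality (\ref{key}) does not involve the variances. It suffices to prove,
for every choice of positive variances, that
\begin{equation}\label{pen}
 |f(t)|\le\Phi+\tfrac12\|f\|_J^2,\qquad \Phi=B(K)+\tfrac12V(K).
\end{equation}
Taking the infimum over each $\sigma_i$ separately then gives (\ref{key}).

Add the $a+b+2$ counted zeros of $f$ to the design, and give each a small
variance $\epsilon$. If one of them is already a design point, lower its
variance to $\epsilon$. This leaves $\|f\|_J$ unchanged. Let $K^\epsilon$
minimize $B+V/2$ over $\K(a,b)$ for the new design. The minimum is at most
$\Phi$. We claim that $K^\epsilon$ is supported in $J$ when $\epsilon$ is small.
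Given the claim,
\[
 |f(t)|\le B(K^\epsilon)+\sum_{x_i\in J}|K^\epsilon_if(x_i)|
 \le B(K^\epsilon)+\tfrac12V(K^\epsilon)+\tfrac12\|f\|_J^2 ,
\]
and (\ref{pen}) follows.

To prove the claim, suppose that the support of $K^\epsilon$ extends to a point
$\beta>v$; the left side is treated in the same way.
Then $K^\epsilon\ne\delta_t$, so it has at least $p$ non-zero coefficients.
Lemma~3 applies with $c=1$. Let $\zeta_1,\dots,\zeta_{b+1}$ be the counted zeros
of $f$ in $(t,v]$. By part (d) and the bound $V(K^\epsilon)\le2\Phi$,
\[
 |g(\zeta_j)|\le\sqrt{2\epsilon\Phi}\qquad(j=1,\dots,b+1).
\]
The point $\beta$ is at least the first design point to the right of $v$.
Hence there is $\eta>0$, independent of $\epsilon$, such that the $b+1$
intervals $[\zeta_j-\eta,\zeta_j+\eta]$ are disjoint and lie in $(t,\beta)$.

By part (c), $g$ has at most $b$ zeros in $(t,\beta)$. So one of these
intervals contains no zero of $g$. By part (b), $|g|$ is either monotone on
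that interval, or first increases and then decreases. Therefore
$|g|\le|g(\zeta_j)|\le\sqrt{2\epsilon\Phi}$ on one of its halves.
But $g$ has at most $a+b$ knots. That half contains an interval of length
$\eta/(a+b+1)$ on which $g$ is a polynomial with $|g^{(p)}|=L$.
A $p$th difference on this interval bounds $\max|g|$ below by a positive
number independent of $\epsilon$. This is a contradiction for small $\epsilon$.

\head{Proof of Theorem~3.}
For $K'\in\K(a,b)$ and any test pair, Theorem~2 and the Cauchy-Schwarz
inequality give
\begin{equation}\label{cs}
 |f(t)|\le B(K')+\sum_{x_i\in J}|K'_if(x_i)|
 \le\sqrt{R(K')}\,\sqrt{1+\|f\|_J^2}.
\end{equation}
Suppose that $K$ and $(f,J)$ satisfy (\ref{cert}). Then $B=B(K)>0$,
$f(t)=B+V/B$ and $\|f\|_J^2=V/B^2$. Hence $f(t)^2/(1+\|f\|_J^2)=R(K)$.
By (\ref{cs}), $K$ is a minimizer and (\ref{dual}) holds.

If $K'$ is another minimizer, equality in (\ref{cs}) forces $K'$ to vanish
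outside $J$. Then the definition of $B$ gives
$f(t)\le B(K')+\sum_{x_i\in J}K'_if(x_i)$, without absolute values.
Equality in the Cauchy-Schwarz inequality now shows that the vector
$(B(K'),\sigma_iK'_i)$ is a positive multiple of $(1,f(x_i)/\sigma_i)$,
where $x_i$ ranges over $J$. The multiple is fixed by the risk, so $K'=K$.

It remains to construct a test pair for a minimizer $K$. By feasibility,
$\K(a,b)$ contains a kernel of interpolation at $p$ points other than $t$.
So a minimizer exists, and by (\ref{mix}) it is not $\delta_t$.
Apply Lemma~3, and choose the following cone.
\begin{itemize}
\item On $[\alpha,\beta]$, the coordinates have the weak signs of $K$ and
vanish where $K$ vanishes.
\item To the right of $\beta$, the first $b-b'$ coordinates are free. Any
further ones have the weak sign $(-1)^b$.
\item To the left of $\alpha$, the first $a-a'$ coordinates are free. Any
further ones have the weak sign $(-1)^a$.
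\end{itemize}
Each free coordinate adds at most one sign change, so the kernels in this cone
lie in $\K(a,b)$. Let $f$ be given by Lemma~2. It equals $g$ on
$[\alpha,\beta]$ and vanishes at the free points. It has $b'$ zeros in
$(t,\beta)$, and $(-1)^{b'}f(\beta)>0$.

Suppose that a design point follows the free points on the right, and let
$x^+$ be the first one. Then $(-1)^bf(x^+)\le0$. If the free points were the
only zeros of $f$ in $(\beta,x^+]$, and all were simple, we would have
$(-1)^bf(x^+)>0$. So $f$ has at least $b-b'+1$ zeros in $(\beta,x^+]$, counted
as agreed. Let $v$ be the largest one.

If no design point follows the free points, we alter $f$ to the right of
$x^*=\max(x_N,t)$ so that it is eventually zero, and we take $v$ large.
To do so, use $T(x)\chi((x-x^*)/H)$, where $T$ is the Taylor polynomial of $f$
of degree $p-1$ at $x^*$, and $\chi$ is a smooth cutoff equal to $1$ near $0$.
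The $p$th derivative is $O(1/H)$, so the altered function lies in $\F$ for
large $H$.

In both cases, $f$ has at least $b+1$ zeros in $(t,v]$ and vanishes at every
design point in $(\beta,v]$. Choose $u$ in the same way. By Lemma~3(d),
the pair $(f,[u,v])$ satisfies (\ref{cert}).

\head{Proof of Corollary~2.}
The kernel $w_iQ(x_i)$ of an LPR satisfies $Q(t)=\sum w_iQ(x_i)^2>0$.
It therefore lies in some $\K(a,b)$ with $a+b=p-1$.
For $K\in\K(a,b)$, the measure $K-\delta_t$ has at most
$\min(a+1,N_-)+\min(b+1,N_+)$ sign changes. It has at least $p$ unless it is
zero. So an infeasible class contains at most $\delta_t$, which then belongs to
every class. A feasible pair with $a+b=p-1$ exists because $N_-+N_+\ge p$.
The minimizer for such a pair is an LPR, by Lemma~3 and the construction
preceding Corollary~1.

\head{Proof of Theorem~4.}
The pair $(a,b)$ is feasible. Let $(f,J)$ be a test pair with distinct zeros.
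On each side of $t$, we can choose $k$ consecutive intervals in $J$, with
disjoint interiors, each containing $p$ zeros. Number them outward from $t$.
On such an interval, of length $\ell$, Rolle's theorem gives
$|f^{(j)}|\le L\ell^{p-j}$ for $j\le p$.

Fix a smooth monotone function $\chi_0$ that equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$. Put
\[
 C=\sum_{j=1}^p\binom pj\max|\chi_0^{(j)}|,\qquad \rho=\frac{C}{1+C},\qquad
 A_n=1-\rho^{k+1-n}.
\]
Let $\chi=A_1$ between the two first intervals. Across the $n$th interval on
either side, let $\chi$ fall from $A_n$ to $A_{n+1}$ by a rescaled copy of
$\chi_0$. Beyond the last intervals, let $\chi=A_{k+1}=0$.
On the $n$th interval, Leibniz's rule gives
\[
 |(\chi f)^{(p)}|\le L\,\big(A_n+C(A_n-A_{n+1})\big)=L .
\]
Thus $\chi f$ lies in $\F$, vanishes outside $J$, and is bounded by $|f|$.
For every kernel $K$, it follows that
\[
 (1-\rho^k)|f(t)|\le B(K)+\sum_{x_i\in J}|K_if(x_i)|
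 \le\sqrt{R(K)}\,\sqrt{1+\|f\|_J^2}.
\]
The perturbation in the proof of Theorem~2 extends this to all test pairs.
Now apply (\ref{dual}).

\head{Lemma~4.}
{\em In the continuum limit, inequality (\ref{key}) remains true, and
(\ref{cert}) still implies that $K$ is the unique minimizer of $R$ in
$\K(a,b)$.}

\head{Proof.}
Divide the line into finitely many open intervals on each of which $K$ has one
sign. Include $t$, $u$, $v$ and $\pm H$ among the division points, with $\pm H$
the extreme ones, and let the bounded intervals have length at most $\eta$.

Given a finite positive measure on a set and finitely many integrable
functions, there is a positive measure on finitely many points of the set with
the same integrals (Richter (1957)). On each interval, use this to replace
$K\,dx$ by a finitely supported measure of the same sign. Preserve the
integrals of $1,x,\dots,x^{p-1}$, $|x|^p$ and $|f|$. We obtain a finitely
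supported kernel $K'\in\K(a,b)$, and the sum in (\ref{key}) for $K'$ equals
$\int_J|Kf|$. Taylor expansion on each interval gives
\[
 B(K')\le B(K)+2L\eta^p\int|K|+2L\int_{|x|>H}|x|^p|K| .
\]
Apply Theorem~2 to $K'$, and let $\eta\to0$ and $H\to\infty$.
The first two paragraphs of the proof of Theorem~3 then apply without change.

\head{Proof of Theorem~5.}
Take $t=0$ and $p=2n$. For a symmetric weighting, $Q$ is even and $Q(0)>0$.
Its kernel therefore lies in $\K(n-1,n-1)$.

Let $K=(h^2-x^2)Q(x)$ on $J=[-h,h]$ be the kernel of the weighting $h^2-x^2$.
The proof of Lemma~1 applies to $K$. It shows that $Q$ has $p-2$ simple zeros
in $(-h,h)$. It also shows that $G$ has one sign, namely that of $K$ near $h$.
Let $g$ be the positive multiple of $(h^2-x^2)Q$ with $|g^{(p)}|=L$.
Then $g^{(p)}=-L\sgn G$ almost everywhere on $J$, and $(g,J)$ is a test pair
for $(n-1,n-1)$. We have $K=cg/\nu$ on $J$, with $c$ proportional to
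$h^{-p-1}$, while $B(K)$ is proportional to $h^p$. Choose $h$ so that $c=B(K)$.
Then (\ref{cert}) holds, and Lemma~4 proves the first assertion.

For the second, let $D=g$ on $(h,h+\eta)$, let $D=(h^2-x^2)P(x)$ on $J$, and let
$D=0$ elsewhere. Choose $P$, of degree less than $p$, so that $D$ annihilates
the polynomials of degree less than $p$. For small $\epsilon>0$, the kernel
$K+\epsilon D$ has $p-2$ sign changes in $(-h,h)$ and one at $h$. Division by the
polynomial with these zeros shows that it is the kernel of an LPR.

Put $G_D(x)=\int D(x')(x'-x)_+^{p-1}dx'/(p-1)!$. Define $f\in\F$ by $f=g$ on
$(-\infty,h]$ and $f^{(p)}=-L\sgn G_D$ on $(h,\infty)$.
The right derivative of $L\int|G+\epsilon G_D|$ at $\epsilon=0$ is
\[
 L\int_JG_D\sgn G+L\int_h^\infty|G_D|=-\int Df .
\]
Since $\nu K=B(K)g$ on $J$, the right derivative of $R(K+\epsilon D)$ is
\[
 -2B(K)\int Df+2\nu\int KD=-2B(K)\int_h^{h+\eta}gf .
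\]
Now $|f-g|\le2L(x-h)^p/p!$ for $x>h$, and $g$ has a simple zero at $h$.
So $gf>0$ on $(h,h+\eta)$ when $\eta$ is small, and the derivative is negative.

\head{Proof of Theorem~6.}
Consider the kernel $g_0/M$ on $[-d,2]$, with estimation point $\tau$.
We have $\int_0^2g_0=2/3$ and $\int_0^2yg_0(y)\,dy=0$. Hence $M>0$ and
$-d\le\tau\le0$, and the kernel lies in $\K(0,1)$. Its Peano kernel satisfies
\[
 MG(y)=-y(2-y)^3/12\qquad(0\le y\le2).
\]
On $[\tau,0]$, $G$ is convex, with $G(0)=0$ and $G'(0)<0$ when $\tau<0$.
On $(-d,\tau]$, $MG(y)=\int_{-d}^y(y-y')g_0(y')\,dy'$.
So $G>0$ on $(-d,0)$ and $G<0$ on $(0,2)$. In other words, $g_0''=-2\sgn G$.
By (\ref{peano}), $g_0(\tau)-E/M=2\int|G|>0$, so $h$ is well defined.

Rescale by $y=x/h-d$, and put $g(x)=Lh^2g_0(y)/2$. The kernel of the weighting
$W_0(y)$ at $t(d)$ is $K=g_0(y)/(hM)$ on $[0,h(d+2)]$. It satisfies
\[
 B(K)=g(t)-\int Kg=\frac{Lh^2}{2}\Big(g_0(\tau)-\frac EM\Big).
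\]
The definition of $h$ says precisely that $K=B(K)g/\nu$ on the support.

To the left of $0$ there are no data. As in the proof of Theorem~3, we can alter
$g$ there so that it is eventually zero. With $J=[u,h(d+2)]$ and $u$ far to the
left, this gives a test pair for $(1,1)$ that satisfies (\ref{cert}).
By Lemma~4, $K$ is the unique minimizer in $\K(1,1)$, a class that contains every
local linear kernel. Different values of $d$ give different kernels, so $t(d)$
is one-to-one. It is also continuous and non-negative, with $t(0)=0$.
Hence it is increasing.

For $d=d_0$, the unaltered $g$ and the support of $K$ form a test pair for
$(0,1)$ on the whole line. The reflection about $t$ is a test pair for $(1,0)$.
Every local linear kernel lies in one of these two classes. By Lemma~4, the
optimal kernels on the line are exactly $K$ and its reflection.
For $t>t_0$, the translate of $K$ is supported in $[0,\infty)$, so it is optimal
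there too.

Finally, $R(K)=B(K)g(t)=\nu g_0(\tau)/(hM)$. At $d=d_0$, integration gives
\[
 \tau=-\frac32,\qquad g_0(\tau)=\frac{17}4,\qquad
 M=\frac{17\sqrt{17}+71}{12},\qquad E=\frac{17}5M,\qquad
 h^5=\frac{80\,\nu}{17ML^2}.
\]
For the weighting $1-y^2$, the best bandwidth satisfies $h^5=15\nu/L^2$, and the
risk is $3\nu/(4h)$. The quotient of the two risks is
$\big(17\sqrt{17}/(6M)\big)^{4/5}$, which is the stated number.

\vspace{6mm}
\noindent{\bf References}
\medskip

Armstrong, T. B. and Koles\'ar, M. (2020).
Simple and honest confidence intervals in nonparametric regression.
{\em Quantitative Economics} {\bf 11} 1-39.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997).
On automatic boundary corrections.
{\em Ann.\ Stat.} {\bf 25} 1691-1708.

Demko, S. (1977).
Inverses of band matrices and local convergence of spline projections.
{\em SIAM J. Numer.\ Anal.} {\bf 14} 616-619.

Donoho, D. L. (1994).
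Statistical estimation and optimal recovery.
{\em Ann.\ Stat.} {\bf 22} 238-270.

Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1997).
Local polynomial regression: optimal kernels and asymptotic minimax efficiency.
{\em Ann.\ Inst.\ Statist.\ Math.} {\bf 49} 79-99.

Gaffney, P. W. and Powell, M. J. D. (1976).
Optimal interpolation.
In {\em Numerical Analysis}, Lecture Notes in Math.\ {\bf 506} 90-99. Springer.

Gao, W. Y. (2018).
Minimax linear estimation at a boundary point.
{\em J. Multivariate Anal.} {\bf 165} 262-269.

Gasser, T., M\"uller, H. G. and Mammitzsch, V. (1985).
Kernels for nonparametric curve estimation.
{\em J. Roy.\ Statist.\ Soc.\ B} {\bf 47} 238-252.

Granovsky, B. L. and M\"uller, H. G. (1989).
On the optimality of a class of polynomial kernel functions.
{\em Statist.\ Decisions} {\bf 7} 301-312.

Henderson, R. (1916).
Note on graduation by adjusted average.
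{\em Trans.\ Actuarial Soc.\ Amer.} {\bf 17} 43-48.

Imbens, G. and Wager, S. (2019).
Optimized regression discontinuity designs.
{\em Rev.\ Econ.\ Stat.} {\bf 101} 264-278.

Leonov, S. L. (1997).
On the solution of an optimal recovery problem and its applications in
nonparametric regression.
{\em Math.\ Methods Statist.} {\bf 6} 476-490.

Loader, C. (1999).
{\em Local Regression and Likelihood.} Springer.

Micchelli, C. A., Rivlin, T. J. and Winograd, S. (1976).
The optimal recovery of smooth functions.
{\em Numer.\ Math.} {\bf 26} 191-200.

Richter, H. (1957).
Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten.
{\em Bl.\ Deutsch.\ Ges.\ Versicherungsmath.} {\bf 3} 147-161.

Sidorenko, A. and Riedel, K. S. (1993a).
Sufficient conditions for a linear estimator to be a local polynomial regression.
arXiv:1803.06050.

Sidorenko, A. and Riedel, K. S. (1993b).
Optimal boundary kernels and weightings for local polynomial regression.
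arXiv:1803.06044.

Zhao, L. H. (1997).
Minimax linear estimation in a white noise problem.
{\em Ann.\ Stat.} {\bf 25} 745-755.

\end{document}
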